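\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\SP}[2]{\langle #1,#2\rangle}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ia}{\mathsf{a}}
\newcommand{\ib}{\mathsf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Snake-Shaped Factorization\\
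for Orthogonal Rational Functions on the Unit Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bultheel, Cruz-Barroso and Lasarow represented multiplication by $z$, in a basis of orthogonal rational functions with poles on either side of the unit circle, as a matrix M\"obius transform of a snake-shaped product of elementary unitary factors. We derive this from a single norm identity, without using the recurrence relation or the Christoffel--Darboux formula. The factorization holds for every measure with infinite support and all poles off the circle. The M\"obius formula for the infinite matrix holds with bounded operators if the poles stay away from the circle, and as a limit of finite matrices if they violate the Blaschke condition. An example shows that it can fail otherwise. We also give a short proof that the principal minors of a finite product of such factors, one in each position, do not depend on their order.

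\medskip\noindent
\emph{Mathematics Subject Classification:} 42C05; 15A15; 15A23; 47B36
\end{abstract}

\section{Introduction}

Orthogonal rational functions (ORF) on the unit circle arise when the pole at infinity of the Szeg\H{o} polynomials is traded for a prescribed sequence of poles \cite{BGHN}. Much of their spectral theory rests on the matrix of the shift $f(z)\mapsto zf(z)$ in the orthonormal basis.

For polynomials this is a Hessenberg matrix, and for Laurent polynomials with alternating poles $0$ and $\infty$ it is the five-diagonal CMV matrix \cite{CMV,Wat}. Both are products of the same unitary factors, each with one nontrivial $2\times2$ block; see \cite{Sim} for the history. Cruz-Barroso and Delvaux \cite{CBD} allowed $0$ and $\infty$ to come in any order. They found that each new factor joins the product on the left or on the right, and called the result snake-shaped. Vel\'azquez \cite{Vel} showed that in the rational case the Hessenberg and CMV matrices have to be followed by a matrix M\"obius transform.

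Bultheel, Cruz-Barroso and Lasarow \cite[Theorem~9.2]{BCL} united these results. Let $\alpha_0=0$ and $|\alpha_n|<1$, and let the $n$th pole be either $1/\ol\alpha_n$ or $\alpha_n$. Their formula for the matrix of the shift is
\begin{equation}\label{eq:mob}
\widetilde\zeta_{\cA}(\cG)=\eta_{\cA}^{-1}(\cG+\cA)(I+\cA^*\cG)^{-1}\eta_{\cA},
\qquad \eta_{\cA}=(I-\cA^*\cA)^{1/2},
\end{equation}
where $\cA=\diag(\alpha_0,\alpha_1,\dots)$ and $\cG$ is a snake-shaped product built from the rational Szeg\H{o} parameters. Theirs is the only proof we know for an arbitrary order of the poles. It compares three families of ORF, invokes the recurrence relation with a constant supplied by the Christoffel--Darboux formula, and rearranges that recurrence into unitary form. It then follows the factors through the successive blocks of inner and outer poles.

Our purpose is to give a simpler proof. Multiply the $k$th ORF by $1-\ol\alpha_kz$ or by $z-\alpha_k$, and divide by $(1-|\alpha_k|^2)^{1/2}$. One comparison of norms shows that the two resulting families are related by unitary matrices $W_n$ (Lemma~\ref{lem:unitary}). The quotient of $W_n$ and $W_{n-1}$, taken on the appropriate side, fixes all but two basis vectors, so it is an elementary factor (Lemma~\ref{lem:factor}). This gives the factorization. Blocks of poles never appear, no result on ORF is quoted, and the recurrence comes out as one column of the factor.

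The closest earlier idea is due to Watkins \cite{Wat}; see also \cite[Section~3]{Sim}. He obtains the CMV factors as changes of orthonormal bases and deduces the Szeg\H{o} recurrence afterwards. Intermediate orthonormal bases are also used, together with the recurrence, in \cite[Section~10]{Sim} and \cite{CBD}. In the rational case our two families are in general not orthonormal for the given measure. What we add is the observation that the change of basis is unitary nevertheless.

In \cite{BCL} the theorem is stated without conditions on the sequence of poles, and the infinite product and the inverse in \eqref{eq:mob} are handled formally. We prove the underlying algebraic identities for all sequences, with the same factors and normalizations. Read as a statement about operators, the theorem needs hypotheses. We show that \eqref{eq:mob} gives the matrix elements of the shift when $\sup|\alpha_n|<1$, and gives them as a limit when $\sum(1-|\alpha_n|)=\infty$. The closed span of the ORF is invariant under the shift when this series diverges along the outer poles. Two examples show that the divergence conditions cannot be omitted.

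Section~\ref{sec:not} fixes the notation. Section~\ref{sec:bases} contains the norm identity and Section~\ref{sec:fact} the factorization. The main theorem is stated and proved in Section~\ref{sec:shift}. In Section~\ref{sec:ampd} we shorten the proof of the principal linear algebra result of \cite{BCL}, on reordering the factors.

\section{Definitions and notation}\label{sec:not}

We write $\TT$ for the unit circle and $\DD$ for the open unit disk. Throughout, $\mu$ is a probability measure on $\TT$ with infinite support, and $\SP fg=\int\ol fg\,d\mu$. The space of polynomials of degree at most $n$ is $\cP_n$. For $p\in\cP_n$ we put $p^*(z)=z^n\ol{p(1/\ol z)}$. Rows and columns of matrices are numbered from $0$.

Fix $\alpha_0=0$ and $\alpha_1,\alpha_2,\ldots\in\DD$. Let $\sigma_n=\ol\alpha_n/|\alpha_n|$, with $\sigma_n=1$ if $\alpha_n=0$, and set
\[
\varpi_n=1-\ol\alpha_nz,\qquad \varpi_n^*=z-\alpha_n,\qquad
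\zeta_n=\sigma_n\frac{\varpi_n^*}{\varpi_n},\qquad
\eta_n=\sqrt{1-|\alpha_n|^2},\qquad \varsigma_n=\sigma_1\cdots\sigma_n .
\]
Split $\{0,1,2,\dots\}$ into two sets $\ia$ and $\ib$, with $0\in\ia$. For $n\ge1$ the $n$th pole is $1/\ol\alpha_n$ if $n\in\ia$ and $\alpha_n$ if $n\in\ib$. These are the cases $\gamma_n=\alpha_n$ and $\gamma_n=\beta_n$ of \cite{BCL}. The nested spaces of rational functions are
\[
\cL_n=\frac{\cP_n}{\pi_n},\qquad
\pi_n=\prod_{j\in\ia,\ j\le n}\varpi_j\prod_{j\in\ib,\ j\le n}\varpi_j^*,\qquad \pi_{-1}=\pi_0=1 .
\]

We need two facts about the linear factors. The first is that $|\varpi_k|=|\varpi_k^*|$ on $\TT$. The second is that $\varpi_k^*,\varpi_k$ is a basis of $\cP_1$, and that for every $k$
\begin{equation}\label{eq:J}
cz-d=\frac{x\varpi_k^*-y\varpi_k}{\eta_k}
\qquad\text{implies}\qquad |c|^2-|d|^2=|x|^2-|y|^2 .
\end{equation}
Indeed $c=(x+\ol\alpha_ky)/\eta_k$ and $d=(\alpha_kx+y)/\eta_k$, and the mixed terms cancel. This is the familiar invariance of an indefinite form, which also underlies the operator M\"obius transforms in \cite[Section~3]{Vel}.

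When $\ib$ is empty, the orthonormal functions of the spaces $\cL_n$ are the classical ORF $\phi_n^\alpha$. We write them and their reciprocals as
\[
\phi_n^\alpha=\frac{p_n}{\varpi_1\cdots\varpi_n},\qquad
\phi_n^{\alpha*}=\frac{q_n}{\varpi_1\cdots\varpi_n},\qquad
p_n\in\cP_n,\quad q_n=\varsigma_np_n^*,\quad p_0=q_0=1 .
\]
The polynomials $p_n$ and $q_n$ keep this meaning for every choice of $\ia$ and $\ib$.

\section{ORF bases and a unitary change of basis}\label{sec:bases}

We first write down the $n$th ORF for both possible positions of the $n$th pole.

\begin{Lemma}\label{lem:orf}
For $n\ge1$, the functions
\[
\chi_n^+=\frac{p_n}{\varpi_n\pi_{n-1}}\qquad\text{and}\qquad
\chi_n^-=\frac{q_n}{\varpi_n^*\pi_{n-1}}
\]
have norm $1$ and are orthogonal to $\cL_{n-1}$.
\end{Lemma}

\begin{proof}
On $\TT$ both denominators have modulus $|\varpi_1\cdots\varpi_n|$. So the claim is that, for the measure $|\varpi_1\cdots\varpi_n|^{-2}d\mu$, the polynomials $p_n$ and $q_n$ have norm $1$ and
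\begin{equation}\label{eq:orth}
p_n\perp\varpi_n\cP_{n-1},\qquad q_n\perp\varpi_n^*\cP_{n-1}.
\end{equation}
For $p_n$ this is the definition. It follows for $q_n$ because $p\mapsto p^*$ conjugates inner products on $\cP_n$.
\end{proof}

Put $\chi_0=1$, and for $n\geq1$ put $\chi_n=\chi_n^+$ if $n\in\ia$ and $\chi_n=\chi_n^-$ if $n\in\ib$. Then $\chi_0,\dots,\chi_n$ is an orthonormal basis of $\cL_n$.

\begin{Remark}\label{rem:norm}
By \eqref{eq:orth} we have $q_n(\alpha_n)\ne0$, so we may fix the phase of $p_n$ by $\phi_n^{\alpha*}(\alpha_n)>0$, as in \cite{BCL}. The two bases of that paper are then $\varphi_n^\alpha=\chi_n$ and
\[
\phi_n=\ol s_n\chi_n,\qquad s_n=\prod_{j\in\ib,\ j\le n}\sigma_j .
\]
To check this, let $B_n=\prod_{j\in\ia,\,1\le j\le n}\zeta_j$ if $n\in\ia$ and $B_n=\prod_{j\in\ib,\,j\le n}\zeta_j^{-1}$ if $n\in\ib$. The normalization in \cite{BCL} asks that $\phi_n/B_n$ be positive at the $n$th pole. It is, since this quotient equals $\ol{\phi_n^{\alpha*}(1/\ol z)}$ in the first case and $\phi_n^{\alpha*}(z)$ in the second.
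\end{Remark}

Now define, for $n\ge0$,
\[
u_n=\frac{\varpi_n\chi_n}{\eta_n},\qquad v_n=\frac{\varpi_n^*\chi_n}{\eta_n},\qquad
\widehat u_n=\frac{p_n}{\eta_n\pi_{n-1}},\qquad \widehat v_n=\frac{q_n}{\eta_n\pi_{n-1}},
\]
and form the rows
\[
\bu_n=[u_0,\dots,u_{n-1},\widehat u_n],\qquad \bv_n=[v_0,\dots,v_{n-1},\widehat v_n].
\]
By the definition of $\chi_n$,
\begin{equation}\label{eq:hat}
\widehat u_n=u_n\quad\text{if } n\in\ia,\qquad\qquad \widehat v_n=v_n\quad\text{if } n\in\ib .
\end{equation}
The next lemma is the key step.

\begin{Lemma}\label{lem:unitary}
For $n\ge0$, both $\bu_n$ and $\bv_n$ are bases of $\cP_n/\pi_{n-1}$, and the matrix $W_n$ defined by $\bv_n=\bu_nW_n$ is unitary.
\end{Lemma}

\begin{proof}
For $n=0$ we have $\bu_0=\bv_0=[1]$. Let $n\ge1$, and suppose that $\bv_nx=\bu_ny$ with $x,y\in\CC^{n+1}$. For $k<n$ define $x_k'$ and $y_k'$ by
\[
\frac{x_k\varpi_k^*-y_k\varpi_k}{\eta_k}=\frac{x_k'\varpi_n^*-y_k'\varpi_n}{\eta_n}.
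\]
Then $\bv_nx=\bu_ny$ becomes
\[
\frac{\varpi_n^*}{\varpi_n}\Bigl(\sum_{k<n}x_k'\chi_k+x_n\chi_n^-\Bigr)=\sum_{k<n}y_k'\chi_k+y_n\chi_n^+ .
\]
The factor in front has modulus $1$ on $\TT$. Taking norms and using Lemma~\ref{lem:orf}, we get
\[
\sum_{k<n}|x_k'|^2+|x_n|^2=\sum_{k<n}|y_k'|^2+|y_n|^2 .
\]
By \eqref{eq:J}, $|x_k'|^2-|y_k'|^2=|x_k|^2-|y_k|^2$. Hence $\|x\|=\|y\|$.

The cases $x=0$ and $y=0$ show that each row is linearly independent. Each has $n+1$ entries in the $(n+1)$-dimensional space $\cP_n/\pi_{n-1}$, so each is a basis. The case $y=W_nx$ shows that $W_n$ is unitary.
\end{proof}

\section{Factorization and recurrence relation}\label{sec:fact}

The snake shape appears when Lemma~\ref{lem:unitary} is applied to two consecutive indices.

\begin{Lemma}\label{lem:factor}
For $n\ge1$ we have
\[
W_n=\begin{cases}(W_{n-1}\oplus1)\,G_n,& n-1\in\ia,\\ G_n\,(W_{n-1}\oplus1),& n-1\in\ib,\end{cases}
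\qquad G_n=I_{n-1}\oplus\widetilde G_n .
\]
The $2\times2$ matrix $\widetilde G_n$ is unitary and is uniquely determined by
\begin{equation}\label{eq:local}
\Bigl[\frac{\varpi_{n-1}^*p_{n-1}}{\eta_{n-1}},\ \frac{q_n}{\eta_n}\Bigr]
=\Bigl[\frac{\varpi_{n-1}q_{n-1}}{\eta_{n-1}},\ \frac{p_n}{\eta_n}\Bigr]\widetilde G_n .
\end{equation}
In particular it does not depend on $\ia$ and $\ib$.
\end{Lemma}

\begin{proof}
Define the unitary matrix $G_n$ by the stated formula for $W_n$. If $n-1\in\ia$, then $\bu_n=[\bu_{n-1},\widehat u_n]$ by \eqref{eq:hat}, and $\bv_n=\bu_nW_n$ reads
\[
[v_0,\dots,v_{n-2},\,v_{n-1},\widehat v_n]=[v_0,\dots,v_{n-2},\,\widehat v_{n-1},\widehat u_n]\,G_n .
\]
If $n-1\in\ib$, then $\bv_n=[\bv_{n-1},\widehat v_n]=[\bu_{n-1},\widehat v_n](W_{n-1}\oplus1)$, and the same relation reads
\[
[u_0,\dots,u_{n-2},\,\widehat u_{n-1},\widehat v_n]=[u_0,\dots,u_{n-2},\,u_{n-1},\widehat u_n]\,G_n .
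\]
In both cases $G_n$ connects two bases that share their first $n-1$ entries. Being unitary, it has the form $I_{n-1}\oplus\widetilde G_n$. In both cases the last two entries, multiplied by $\pi_{n-1}$, give \eqref{eq:local}. The two polynomials on the right of \eqref{eq:local} come from a basis, so they are independent and $\widetilde G_n$ is unique.
\end{proof}

It remains to express the entries of $\widetilde G_n$ in the usual parameters.

\begin{Lemma}\label{lem:entries}
For $n\ge1$ there are $\lambda_n\in\DD$ and $\varepsilon_n\in\TT$ such that, with $\rho_n=\sqrt{1-|\lambda_n|^2}$,
\begin{equation}\label{eq:G}
\widetilde G_n=\ol\sigma_{n-1}\ol\varepsilon_n
\begin{bmatrix}-\lambda_n\varepsilon_n&\rho_n\\ \rho_n&\ol\lambda_n\ol\varepsilon_n\end{bmatrix}
\begin{bmatrix}1&0\\0&\sigma_n\end{bmatrix}.
\end{equation}
They are the unique such constants for which
\begin{equation}\label{eq:rec}
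\phi_n^\alpha=\varepsilon_n\,\frac{\eta_n}{\eta_{n-1}\rho_n}\,\frac{\varpi_{n-1}}{\varpi_n}
\bigl(\zeta_{n-1}\phi_{n-1}^\alpha+\lambda_n\phi_{n-1}^{\alpha*}\bigr).
\end{equation}
\end{Lemma}

\begin{proof}
Let $f=\varpi_{n-1}^*p_{n-1}/\eta_{n-1}$ and $g=p_n/\eta_n$, both regarded as elements of $\cP_n$. Then \eqref{eq:local} says that
\[
[f,g^*]=[f^*,g]\,\Theta,\qquad \Theta=\diag(\varsigma_{n-1},1)\,\widetilde G_n\diag(1,\ol\varsigma_n).
\]
Applying $p\mapsto p^*$ gives $[f^*,g]=[f,g^*]\,\ol\Theta$. Thus $\Theta\ol\Theta=I$, and the unitary matrix $\Theta$ is symmetric. So is $\widetilde G_n\diag(1,\ol\sigma_n)$, which has the same off-diagonal entries. These entries are not zero. Otherwise $q_n$ would be a multiple of $p_n$, and by \eqref{eq:orth} it would be orthogonal to $\varpi_n\cP_{n-1}+\varpi_n^*\cP_{n-1}=\cP_n$.

Write the off-diagonal entry as $\ol\sigma_{n-1}\ol\varepsilon_n\rho_n$ with $\rho_n>0$ and $\varepsilon_n\in\TT$, and the upper left entry as $-\ol\sigma_{n-1}\lambda_n$. Orthonormality of the columns gives $\rho_n^2=1-|\lambda_n|^2$ and \eqref{eq:G}. The first column of \eqref{eq:local}, solved for $p_n$ and divided by $\varpi_1\cdots\varpi_n$, is \eqref{eq:rec}. Its coefficients are unique because $\zeta_{n-1}\phi_{n-1}^\alpha$ vanishes at $\alpha_{n-1}$ and $\phi_{n-1}^{\alpha*}$ does not.
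\end{proof}

Equation \eqref{eq:rec} is the classical recurrence \cite[Theorems~4.1.1 and~4.1.2]{BGHN}. Hence $\lambda_n$ is the Szeg\H{o} parameter $\lambda_n^\alpha$ of \cite{BCL}, $\varepsilon_n$ is the constant called $\eta_{n1}^\alpha$ there, and \eqref{eq:G} is exactly the factor $\widetilde G_n^\alpha$ of \cite[Theorem~9.1]{BCL}.

\section{Representation of the shift operator}\label{sec:shift}

Extend each $G_n$ by an infinite identity block. By Lemma~\ref{lem:factor}, $W_n\oplus I$ is the product of $G_1,\dots,G_n$ in which
\begin{equation}\label{eq:rule}
G_{k+1}\text{ stands to the right of }G_k\text{ if }k\in\ia,\text{ and to its left if }k\in\ib .
\end{equation}
This rule determines the product, because $G_j$ and $G_k$ commute for $|j-k|\ge2$. It is the ordering of \cite{BCL}: indices increase along a run in $\ia$ and decrease along a run in $\ib$. Factors $G_m$ with $m>n$ do not alter the leading $n\times n$ block. So the infinite product
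\[
\cG=\lim_{n\to\infty}(W_n\oplus I)
\]
exists entrywise, and it is a contraction on $\ell^2$. If $\ib$ is empty, $\cG$ is the Hessenberg matrix $G_1G_2G_3\cdots$. If $\ib$ consists of the even or of the odd positive integers, it is the CMV matrix
\[
(G_1G_3G_5\cdots)(G_2G_4G_6\cdots)\qquad\text{or}\qquad(G_2G_4G_6\cdots)(G_1G_3G_5\cdots),
\]
respectively. We use the notation \eqref{eq:mob}, and put $\cA_n=\diag(\alpha_0,\dots,\alpha_n)$ and $\widehat\cG=\eta_{\cA}^{-1}\cG\eta_{\cA}$.

\begin{Theorem}\label{thm:main}
Let $\mu$ have infinite support, and let the points $\alpha_n\in\DD$ $(n\ge1)$ and the sets $\ia$, $\ib$ be arbitrary. Let $\cG$ be the product of the factors \eqref{eq:G} in the order \eqref{eq:rule}. Put $\Phi=[\chi_0,\chi_1,\dots]$ and $\cU=[\SP{\chi_i}{z\chi_j}]_{i,j\ge0}$.
\begin{enumerate}
\item[\rm(1)] If $\ia$ is infinite, then $\Phi\,(zI-\cA)=\Phi\,(I-z\cA^*)\,\widehat\cG$, that is,
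\begin{equation}\label{eq:pencil}
z\,\Phi\,(I+\cA^*\widehat\cG)=\Phi\,(\widehat\cG+\cA).
\end{equation}
If $\ib$ is infinite, then $\Phi\,(zI-\cA)\,\eta_{\cA}^{-1}\cG^*\eta_{\cA}=\Phi\,(I-z\cA^*)$. These are identities of rational functions in which all sums are finite.
\item[\rm(2)] For every $n\ge1$ the matrix $\cU_n=\widetilde\zeta_{\cA_n}(W_n)$ is unitary. Whenever $f$ and $zf$ both lie in $\cL_n$, it maps the coordinates of $f$ in the basis $\chi_0,\dots,\chi_n$ to those of $zf$.
\item[\rm(3)] If $\sum_n(1-|\alpha_n|)=\infty$, then $\cU_n\to\cU$ entrywise. If $\sum_{n\in\ia}(1-|\alpha_n|)=\infty$, then moreover $z\Phi=\Phi\,\cU$, with convergence in $L^2_\mu$.
\item[\rm(4)] If $\sup_n|\alpha_n|<1$, then, as bounded operators on $\ell^2$,
\[
\cU=\eta_{\cA}^{-1}(\cG+\cA)(I+\cA^*\cG)^{-1}\eta_{\cA}=(\widehat\cG+\cA)(I+\cA^*\widehat\cG)^{-1}.
\]
\end{enumerate}
The same holds for the basis $(\phi_n)$ of Remark~\ref{rem:norm} if, for each $n\in\ib$, the block $\widetilde G_n$ is replaced by $\widetilde G_n^\beta=\diag(\ol\sigma_n,1)\,\widetilde G_n\diag(\sigma_n,1)$.
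\end{Theorem}

\begin{proof}
(1) Let $n\in\ia$ and $j<n$. By \eqref{eq:hat}, column $j$ of $W_n$ expands $v_j$ in $u_0,\dots,u_n$. This is also its expansion in the basis $\bu_m$ for $m>n$. So column $j$ of $W_m\oplus I$ is the same for all $m\ge n$. If $\ia$ is infinite, we conclude that $[v_0,v_1,\dots]=[u_0,u_1,\dots]\,\cG$ with finite sums, which is the first identity. We also see that $W_n\oplus I\to\cG$ strongly. If $\ib$ is infinite, the same argument applied to $\bu_n=\bv_nW_n^*$ gives the second identity and shows that $W_n^*\oplus I\to\cG^*$ strongly.

(2) For $x\in\CC^{n+1}$ put
\[
y=W_nx,\qquad c=\eta_{\cA_n}^{-1}(x+\cA_n^*y),\qquad d=\eta_{\cA_n}^{-1}(\cA_nx+y).
\]
Since $\|\cA_n\|<1$, the map $x\mapsto c$ is invertible, and $d=\cU_nc$. By \eqref{eq:J}, $\|c\|^2-\|d\|^2=\|x\|^2-\|y\|^2=0$. So $\cU_n$ is unitary.

Now restrict $x$ to the hyperplane $x_n=0$ if $n\in\ia$, or $y_n=0$ if $n\in\ib$. By \eqref{eq:hat}, the relation $\bv_nx=\bu_ny$ becomes
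\[
0=\sum_{k\le n}(x_kv_k-y_ku_k)=\sum_{k\le n}(c_kz-d_k)\chi_k .
\]
Thus the claim holds for $f=\sum c_k\chi_k$. These functions form an $n$-dimensional subspace of
\[
\cD_n=\{f\in\cL_n: zf\in\cL_n\}=\cP_{n-1}/\pi_n,
\]
so they exhaust it.

(3) Let $T_n$ be the unitary operator on $\cL_n$ with matrix $\cU_n$. By (2), $T_n$ is multiplication by $z$ on $\cD_n$, and $T_n^{-1}$ is multiplication by $1/z$ on $z\cD_n$. Fix $j<n$. Let $C_\ia$ and $C_\ib$ be the products of $\varpi_k^*/\varpi_k$ over those $k$ with $j<k\le n$ that lie in $\ia$ and in $\ib$, respectively. Then
\begin{equation}\label{eq:approx}
\chi_j\bigl(1-\ol{C_\ia(0)}\,C_\ia\bigr)\in\cD_n,\qquad
\chi_j\bigl(1-C_\ib(0)/C_\ib\bigr)\in z\cD_n .
\end{equation}
Indeed, both functions lie in $\cL_n$. Over the denominator $\pi_n$, the numerator of the first has no term $z^n$, and that of the second has no constant term. Since $|C_\ia|=|C_\ib|=1$ on $\TT$, it follows that
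\[
\|T_n\chi_j-z\chi_j\|\le2\prod_{k\in\ia,\ j<k\le n}|\alpha_k|,\qquad
\|T_n^{-1}\chi_j-z^{-1}\chi_j\|\le2\prod_{k\in\ib,\ j<k\le n}|\alpha_k| .
\]
If the series diverges along $\ia$, the first bound tends to $0$ for every $j$. If it diverges along $\ib$, the second does. Either way $\SP{\chi_i}{T_n\chi_j}=\SP{T_n^{-1}\chi_i}{\chi_j}$ tends to $\SP{\chi_i}{z\chi_j}$. In the first case $z\chi_j$ lies in the closed span of the $\chi_i$, so it equals its orthogonal expansion.

(4) The series $\widetilde\zeta_{\cA}(X)=\sum_{m\ge0}\eta_{\cA}^{-1}(X+\cA)(-\cA^*X)^m\eta_{\cA}$ converges in norm, uniformly for $\|X\|\le1$. By the proof of (1), the matrices $W_n\oplus I$ or their adjoints converge strongly. Each kind of convergence is preserved under products of bounded sequences. Hence $\widetilde\zeta_{\cA}(W_n\oplus I)\to\widetilde\zeta_{\cA}(\cG)$ entrywise. The leading block of $\widetilde\zeta_{\cA}(W_n\oplus I)$ is $\cU_n$, so (3) gives $\cU=\widetilde\zeta_{\cA}(\cG)$. The second form follows because $\eta_{\cA}$ commutes with $\cA$ and $\cA^*$.

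Finally, $[\phi_0,\phi_1,\dots]=\Phi S^*$ with $S=\diag(s_0,s_1,\dots)$. This unitary matrix commutes with $\cA$, so all statements persist when each $G_n$ is replaced by $SG_nS^*$. That leaves $\widetilde G_n$ unchanged for $n\in\ia$ and turns it into $\widetilde G_n^\beta$ for $n\in\ib$.
\end{proof}

\begin{Remark}
If $\sum_{n\in\ia}(1-|\alpha_n|)=\infty$, the M\"obius formula has a literal meaning even when the poles approach $\TT$. Let $\widehat\cG$ act on finitely supported sequences $\xi$. For $n\in\ia$, the proof of (2) with $x=\eta_{\cA}\xi$ shows that $I+\cA^*\widehat\cG$ maps the sequences supported in $\{0,\dots,n-1\}$ bijectively onto the coordinate vectors of $\cD_n$. So $I+\cA^*\widehat\cG$ is injective, and by \eqref{eq:approx} its range is dense in $\ell^2$. By \eqref{eq:pencil}, the closure of $(\widehat\cG+\cA)(I+\cA^*\widehat\cG)^{-1}$ is $\cU$.
\end{Remark}

The following examples show why the statements about infinite matrices carry hypotheses. The phenomenon in the first was already noted in \cite[Section~2.2]{CBD}.

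\begin{Example}
Let $\mu$ be normalized Lebesgue measure, let all $\alpha_n=0$, and let $\ia=\{0\}$. Then $\chi_n=z^{-n}$, and $z\chi_0$ is orthogonal to every $\chi_n$. So no matrix $X$ satisfies $z\Phi=\Phi X$ in $L^2_\mu$. Part (4) still holds, and describes the compression of the shift to the closed span of the ORF.
\end{Example}

\begin{Example}
Suppose that $\sum(1-|\alpha_n|)<\infty$ and $\alpha_n\ne0$ for $n\ge1$. Let $B$ be the Blaschke product with zeros $\alpha_1,\alpha_2,\dots$, and for $-1<t<1$ put
\[
d\mu_t=\bigl(1+t\operatorname{Re}(zB)\bigr)\frac{d\theta}{2\pi},\qquad z=e^{i\theta}.
\]
For $f,g\in\cL_n$, the function $zB\ol fg$ on $\TT$ belongs to $H^\infty$ and vanishes at $0$, so its mean is zero. Hence the inner product on $\cL_n$ does not depend on $t$, and neither do $\Phi$ and $\cG$. But $\SP{\chi_0}{z\chi_0}=t\,\ol{B(0)}/2$ does. For such poles no formula in $\cA$ and $\cG$ can give $\cU$ for all measures.
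\end{Example}

\section{AMPD matrices}\label{sec:ampd}

In this section $G_k=I_{k-1}\oplus\widetilde G_k\oplus I_{n-k}$ for $1\le k\le n$, where the $\widetilde G_k$ are arbitrary complex $2\times2$ matrices. For a permutation $\tau$ of $1,\dots,n$, put $M_\tau=G_{\tau(1)}\cdots G_{\tau(n)}$. Following \cite{BCL}, we call $AM_\tau+D$ an AMPD matrix if $A=\diag(a_0,\dots,a_n)$ and $D=\diag(d_0,\dots,d_n)$.

By \cite[Theorem~11.3 and Corollary~11.4]{BCL}, the determinants of this matrix and of its leading $n\times n$ block do not depend on $\tau$. The proof there is an induction based on a determinant expansion of Van Barel. Related results on reordering factors are in \cite{DLNN,OSZ}. We give a direct formula for all principal minors. Write $X[S,T]$ for the submatrix with rows in $S$ and columns in $T$, and $X[S]=X[S,S]$.

\begin{Theorem}\label{thm:ampd}
For all $S\subset\{0,\dots,n\}$ we have $\det M_\tau[S]=\prod_{k=1}^n\det G_k[S]$. Consequently, every principal minor
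\[
\det\bigl((AM_\tau+D)[T]\bigr)=\sum_{S\subset T}\ \prod_{i\in S}a_i\prod_{i\in T\setminus S}d_i\ \prod_{k=1}^n\det G_k[S]
\]
is independent of $\tau$.
\end{Theorem}

\begin{proof}
By the Cauchy--Binet formula, $\det M_\tau[S]$ is the sum of $\prod_{i=1}^n\det G_{\tau(i)}[S_{i-1},S_i]$ over all sequences $S=S_0,S_1,\dots,S_n=S$ of sets of equal size. Consider a nonzero term, and fix $k$. Every factor other than $G_k$ is block diagonal for the splitting $\{0,\dots,k-1\}\cup\{k,\dots,n\}$. So the number $|S_i\cap\{0,\dots,k-1\}|$ can change at one step only. As it ends where it starts, it never changes. This holds for all $k$, so every $S_i$ equals $S$. The second formula follows by linearity of the determinant in each row.
\end{proof}

The next result is \cite[Theorem~11.6]{BCL}. It is proved there by means of ORF, and the authors remark that a proof by linear algebra alone seems difficult. We obtain one by reading the moduli of eigenvector entries from principal minors, a classical device surveyed in \cite{DPTZ}.

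\begin{Corollary}
Let $\widetilde G_k=\left[\begin{smallmatrix}-\delta_k&\rho_k\\ \rho_k&\ol\delta_k\end{smallmatrix}\right]$ with $\delta_k\in\DD$ and $\rho_k=\sqrt{1-|\delta_k|^2}$, and let all $a_i\in\DD$. Then the unitary matrix $R_\tau=\widetilde\zeta_A(M_\tau)$ has simple eigenvalues. These eigenvalues, and the moduli of the entries of the corresponding unit eigenvectors, do not depend on $\tau$.
\end{Corollary}

\begin{proof}
Unitarity follows from \eqref{eq:J}, as in Theorem~\ref{thm:main}(2). For every diagonal $D$,
\[
R_\tau+D=\eta_A^{-1}\bigl((I+DA^*)M_\tau+A+D\bigr)(A^*M_\tau+I)^{-1}\eta_A .
\]
By Theorem~\ref{thm:ampd}, $\det(R_\tau+D)$ is independent of $\tau$. So is its derivative with respect to $d_i$, which is the $i$th diagonal cofactor. Take $D=-\lambda I$. Then the characteristic polynomial is independent of $\tau$, and by Cramer's rule so is
\[
\bigl((R_\tau-\lambda I)^{-1}\bigr)_{ii}=\sum_j\frac{|V_{ij}|^2}{\xi_j-\lambda},
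\qquad\text{where } R_\tau=V\diag(\xi_j)V^*,\quad V^*V=I .
\]
For $\tau$ the identity and $\lambda\in\TT$, the matrix $(I-\lambda A^*)M_\tau+A-\lambda I$ is Hessenberg with nonzero subdiagonal entries $(1-\lambda\ol a_k)\rho_k$. Its rank is therefore at least $n$, so the $\xi_j$ are distinct. The residues of the sum above now determine each $|V_{ij}|$.
\end{proof}

\section{Conclusion}

For a measure with infinite support and any poles off the circle, the snake-shaped factorization follows from the unitarity of the change of basis $W_n$. The position of a pole decides which of the two bases is contained in its successor, and with it the side on which the next factor enters. The recurrence relation is a by-product. Conditions on the poles are needed only in passing from finite to infinite matrices, as specified in Theorem~\ref{thm:main}.

\end{document}
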